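# Exact Minimax Regret Against Linear Dynamical Systems of Unbounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction of bounded, arbitrary sequences under the squared error. The competitors are linear dynamical systems of arbitrary order whose poles lie in a given set. We express the minimax regret through an explicit maximization over configurations of poles and obtain its leading constant. For symmetric systems with no spectral gap, the class underlying spectral filtering, the minimax regret over $T$ rounds is $\ln^3T/(2\pi^2)+O(\ln^2T\ln\ln T)$. If the sequence is predicted from its own past and the gain bound is below one, the constant becomes $1/(6\pi^2)$. We also find the constants for complex poles in a sector, and for every compact set of stable poles. The upper bounds are attained by deterministic recursive algorithms, and the lower bounds also hold for randomized ones.

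## I. Introduction

In this paper we determine the cost of learning a linear dynamical system online when neither its order nor its memory is bounded. In round $t=1,\dots,T$, an algorithm observes an input $u_t\in[-1,1]$, predicts $\hat y_t$, and then observes $y_t\in[-1,1]$. No statistical model is assumed. The regret against a class $\mathcal F$ of causal filters is

$$
\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{F\in\mathcal F}\sum_{t=1}^T\big(y_t-(Fu)_t\big)^2 .\tag{1}
$$

All sequences vanish for $t\le0$. In the *driven* problem, $u$ is arbitrary. In the *autoregressive* problem, $u_t=y_{t-1}$.

Let $q$ be the unit delay and $\mathbb D$ the open unit disc. The unit-gain filter with pole $z\in\mathbb D$ is

$$
h_z(q)=\frac{1-|z|}{1-zq},\qquad (h_zu)_t=(1-|z|)\sum_{j\ge0}z^ju_{t-j}.
$$

Let $K\subseteq\mathbb D$ be nonempty, relatively closed and invariant under conjugation, and fix $R>0$. The class $\mathcal F(K,R)$ consists of all finite sums $\sum_ic_ih_{z_i}$ with real impulse response, $z_i\in K$ and $\sum_i|c_i|\le R$. The number of terms is unrestricted. This is essentially the atomic norm ball of [1]. We write $V_T$ and $V_T^{\rm ar}$ for the minimax values of (1) in the two problems. Clearly $V_T^{\rm ar}\le V_T$.

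The principal example is $K=[0,1)$. By diagonalization, this class consists of the impulse responses $c^\top(I-A)A^jb$, where $A$ is symmetric of any size, $0\preceq A\preceq I$ and $\|b\|\|c\|\le R$. Up to the terms treated in Section IV-C, it is the class of Hazan, Singh and Zhang [2], with $y_t$ the increment of their output.

The spectral filtering algorithm of [2] has regret $\tilde O(\sqrt T)$, independent of the order and of the spectral gap. It approximates the class with $O(\ln^2T)$ filters, using the singular value bounds of [3]. Running the Vovk–Azoury–Warmuth (VAW) forecaster [4], [5] on such filters gives regret $O(\ln^3T)$. Related long-memory models are treated in [6]–[8]. Sharp lower bounds are known for a fixed number of parameters [4], [9] and, under logarithmic loss, for logistic predictors with separately bounded lag coefficients [10]. To our knowledge, it has not been determined whether the three logarithms are necessary for the class of [2].

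We show that they are necessary, and we find the constant. This follows from bounds valid for every pole set $K$. With $L=\ln T$, the leading terms are as follows.

| Pole set | $V_T$ | $V_T^{\rm ar}$ |
|---|---|---|
| Compact in $\mathbb D$, Green capacity $\operatorname{cap}K>0$ | $\frac14(\operatorname{cap}K)L^2$ | $\frac14(\operatorname{cap}K)L^2$ |
| $[0,1)$ | $\frac{L^3}{2\pi^2}$ | $\frac{L^3}{6\pi^2}$, for $R<1$ |
| Sector of opening $2\varphi<\pi$ at $z=1$ | $\frac{L^3}{2\pi(\pi-2\varphi)}$ | $\frac{L^3}{6\pi(\pi-2\varphi)}$, for $R<1$ |

Several ingredients are classical. Drawing a two-valued sequence from a random member of the class is the lower bound method of [4], [9], [11]. The use of an estimator to bound coding cost from below goes back to universal coding [12]. Blaschke products and capacity govern the widths of analytic classes [13], [14], and the entropy of such classes was used for upper bounds on regret in [15]. We add input sequences that attain the resulting determinant bounds, and an algorithm that exploits the constraint $u_t=y_{t-1}$.

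Section II proves the lower bounds and Section III the upper bounds. Section IV evaluates them for specific classes, and Section V concludes.

*Notation.* Sequences are truncated to $1,\dots,T$ and carry the Euclidean norm. For a filter $F=\sum_jF[j]q^j$, the norms $\|F\|_2$ and $\|F\|_\infty$ are taken on the unit circle with normalized measure. Real and imaginary parts of filters are taken coefficientwise. Filters commute and satisfy $\|Fu\|\le\|F\|_\infty\|u\|$. Also $\|h_z\|_\infty=1$ and $|(h_zu)_t|\le1$. Throughout, $T$ is sufficiently large. In Sections II and III, this threshold and the constants $C$ depend only on $R$, so $K$ may vary with $T$.

## II. Lower Bounds

The Green function of the disc is

$$
g(z,w)=\ln\left|\frac{1-z\bar w}{z-w}\right|>0 .
$$

For a finite set $Z\subset\mathbb D$ and a real function $Q$, define

$$
\Delta(Z)=\exp\Big(-\sum_{z\ne w\in Z}g(z,w)\Big),\qquad W(Z,Q)=\sum_{z\in Z}Q(z)+\ln\Delta(Z),
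$$

where the first sum is over ordered pairs. Let

$$
\mathcal E(K,Q)=\sup\{W(Z,Q):Z\subseteq K\text{ finite, possibly empty}\}.
$$

Put $K[\delta]=\{z\in K:1-|z|\ge\delta\}$ and

$$
k=1+\left\lfloor\frac{\mathcal E(K[T^{-2}],2L)}{L}\right\rfloor,\qquad \delta=\frac{k^2L^2}{T},\qquad Q_T(z)=\ln\big(T(1-|z|)\big).
$$

The integer $k$ acts as an effective order. For $K=[0,1)$ it is $O(L^2)$.

**Theorem 1.** *For every $K$ and $R>0$,*

$$
V_T\ge\mathcal E(K[\delta],L)-Ck\ln(kL),\qquad V_T^{\rm ar}\ge\mathcal E(K,Q_T)-Ck\ln(kL).
$$

Thus each pole contributes $\ln T$, and each pair of poles is discounted according to its similarity. In the autoregressive problem the contribution falls to $\ln(T(1-|z|))$. The reason is that a pole collects only a fraction of order $1-|z|$ of the energy of a white sequence.

We first prove three lemmas.

**Lemma 1.** *Let $K'\subseteq K[T^{-2}]$ be compact and let $Q\le2L$ be continuous. Then $\mathcal E(K',Q)$ is attained, and every maximizer has at most $k$ points.*

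*Proof.* Deleting $z$ from $Z$ increases $W$ unless

$$
2\sum_{w\in Z\setminus\{z\}}g(z,w)\le Q(z).\tag{2}
$$

We may therefore restrict to sets satisfying (2) at every point. These have bounded size, since $g$ has a positive lower bound on $K'\times K'$. The supremum is attained because $e^W$ extends continuously to tuples with repeated points, where it vanishes.

For a maximizer, summing (2) gives $-\ln\Delta(Z)\le L|Z|$. Hence $L|Z|\le W(Z,2L)\le kL$. ∎

For distinct $z_1,\dots,z_m\in\mathbb D$, set

$$
B(z)=\prod_i\frac{z-z_i}{1-\bar z_iz},\qquad \tilde B(q)=\prod_i\frac{q-\bar z_i}{1-z_iq},
$$

and let $B_i$ be $B$ with its $i$th factor removed. Note that $|\tilde B|=1$ on the circle. The identity below is classical rational interpolation [16].

**Lemma 2.** *For every $z\in\mathbb D$,*

$$
h_z=\sum_i\lambda_i(z)h_{z_i}+B(z)\tilde Bh_z,\qquad |\lambda_i(z)|\le2\left|\frac{B_i(z)}{B_i(z_i)}\right|.\tag{3}
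$$

*The remainder is orthogonal to every $h_{z_i}$. The distance in $\|\cdot\|_\infty$ from $h_z$ to their span is at least $|B(z)|/2$.*

*Proof.* Fix $|q|=1$. Since $B(1/q)\tilde B(q)=1$, the function

$$
z\mapsto\frac{1-B(z)\tilde B(q)}{1-zq}
$$

is a polynomial of degree less than $m$ divided by $\prod_i(1-\bar z_iz)$. It is therefore determined by its values $1/(1-z_iq)$ at the points $z_i$, and equals

$$
\sum_i\frac{B_i(z)}{B_i(z_i)}\,\frac{1-|z_i|^2}{1-\bar z_iz}\,\frac1{1-z_iq}.
$$

Multiplying by $1-|z|$ and using $|1-\bar z_iz|\ge1-|z|$ gives (3).

For $G$ analytic near the closed disc, $\langle G,h_w\rangle=(1-|w|)G(\bar w)$. Since $\tilde B(\bar z_i)=0$, orthogonality follows.

Finally, take $G=\tilde B\,(1-|z|^2)/(1-zq)^2$. It has $L^1$ norm one and is orthogonal to every $h_{z_i}$. Moreover $|\langle G,h_z\rangle|=|B(z)|/(1+|z|)$, which proves the last claim. ∎

Next, let $1\le m\le k$, and let each of $F_1,\dots,F_m$ be the real or imaginary part of some $h_z$ with $z\in K$. Put

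$$
x_t=\big((F_iu)_t\big)_{i\le m},\qquad M_t=I+\sum_{s\le t}x_sx_s^\top,\qquad M=M_T.
$$

Let $\eta=1/L\le\min(R,1/2)$ and draw $\theta$ uniformly from $[-\eta/m,\eta/m]^m$. Given $\theta$ and the past, draw $y_t\in\{-1,1\}$ with mean $\mu_t=\theta^\top x_t\in[-\eta,\eta]$. The input is either a fixed sequence or $u_t=y_{t-1}$. Write $\xi_t=y_t-\mu_t$ and $F_\theta=\sum_i\theta_iF_i\in\mathcal F(K,R)$.

**Lemma 3.** *Every algorithm has expected regret at least $\mathbb E\ln\det M-Ck\ln(kL)$.*

*Proof.* Let $\bar\mu_t=\mathbb E[\mu_t\mid y_1,\dots,y_{t-1}]$. Comparison with $F_\theta$ bounds the expected regret from below by

$$
\sum_t\mathbb E(\hat y_t-\mu_t)^2\ge\sum_t\mathbb E(\bar\mu_t-\mu_t)^2\ge2(1-\eta^2)\,\mathrm I(\theta;y).
$$

The last step uses the chain rule for mutual information. It also uses the bound $(\mu-\bar\mu)^2/(2(1-\eta^2))$ on the divergence between sign variables with means $\mu,\bar\mu\in[-\eta,\eta]$.

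Let $p_t=\sum_{s\le t}\xi_sx_s$. The matrix $M_t$ is determined before $y_t$ is drawn. Hence, as in [17],

$$
\mathbb E\,p_t^\top M_t^{-1}p_t\le\mathbb E\,p_{t-1}^\top M_{t-1}^{-1}p_{t-1}+\mathbb E\,x_t^\top M_t^{-1}x_t .
$$

Also $\sum_tx_t^\top M_t^{-1}x_t\le\ln\det M\le m\ln(1+T)$. The estimator $\hat\theta=M^{-1}\sum_ty_tx_t$ has error $M^{-1}(p_T-\theta)$, so

$$
\mathbb E(\hat\theta-\theta)^\top M(\hat\theta-\theta)\le CmL.
$$

The conditional entropy of $\theta$ given $y$ is at most its cross entropy with $N(\hat\theta,LM^{-1})$. It is therefore at most

$$
\tfrac m2\ln(2\pi L)-\tfrac12\mathbb E\ln\det M+Cm.
$$

The prior entropy is $m\ln(2\eta/m)$. Thus $2\,\mathrm I(\theta;y)\ge\mathbb E\ln\det M-Cm\ln(mL)$. The factor $1-\eta^2$ costs at most $\eta^2m\ln(1+T)\le m$. ∎

*Proof of Theorem 1.* Both minimax values are nonnegative, as fair coin flips and the comparator $F=0$ show. This settles the cases in which the set $Z$ chosen below is empty. Otherwise, we make the determinant in Lemma 3 large.

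### A. Driven Prediction

Let $Z=\{z_1,\dots,z_m\}$ attain $\mathcal E(K[\delta],L)$. Then $m\le k$, and $\delta\le1$ because $Z$ is nonempty.

Choose $\omega_1,\dots,\omega_m$ on the unit circle successively, each maximizing the modulus of the next leading minor of $(h_{z_i}(\omega_l))_{i,l}$. As a function of $\omega_i$, the ratio of the $i$th minor to its predecessor is $h_{z_i}$ minus a combination of $h_{z_1},\dots,h_{z_{i-1}}$. Lemma 2 therefore gives

$$
|\det(h_{z_i}(\omega_l))|^2\ge4^{-m}\Delta(Z).
$$

By multilinearity, we can choose $F_i\in\{\operatorname{Re}h_{z_i},\operatorname{Im}h_{z_i}\}$ so that the vectors $f_l=(F_i(\omega_l))_{i\le m}$ satisfy

$$
|\det(f_1,\dots,f_m)|^2\ge16^{-m}\Delta(Z).
$$

Let $n=\lfloor T/(4m)\rfloor\ge T/(8k)$. For each $l$, use two blocks of $2n$ rounds. At step $s$ of these blocks the inputs are $\operatorname{Re}\omega_l^{-s}$ and $\operatorname{Im}\omega_l^{-s}$, respectively. Any remaining inputs are zero.

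The corresponding steady-state values $\bar x_t$ of $x_t$ are $\operatorname{Re}(\omega_l^{-s}f_l)$ and $\operatorname{Im}(\omega_l^{-s}f_l)$. For $s>n$, each coordinate of $x_t-\bar x_t$ has modulus at most

$$
2(1-\delta)^n\le2e^{-kL^2/8}.
$$

Hence $\sum\|x_t-\bar x_t\|^2\le1$, where the sum is over the second halves of all blocks. Summing

$$
x_tx_t^\top\succeq\tfrac12\bar x_t\bar x_t^\top-\|x_t-\bar x_t\|^2I
$$

over these rounds gives, in the order of Hermitian matrices,

$$
M\succeq\frac n2\operatorname{Re}\sum_lf_lf_l^*\succeq\frac n4\sum_lf_lf_l^* .
$$

Thus $\ln\det M\ge W(Z,L)-m\ln(512k)$. Lemma 3 proves the first bound.

### B. Autoregressive Prediction

Points with $Q_T<0$ can be deleted, so Lemma 1 provides a maximizer for $\mathcal E(K,Q_T)$ with at most $k$ points. Remove its points outside $K[\delta]$. The remaining set $Z=\{z_1,\dots,z_m\}$ satisfies

$$
W(Z,Q_T)\ge\mathcal E(K,Q_T)-2k\ln(kL).
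$$

By Lemma 2, the Gram determinant of the filters $h_{z_i}$ is $\Delta(Z)\prod_i\|h_{z_i}\|_2^2$. Also $\|h_z\|_2^2\ge(1-|z|)/2$. Expanding their exterior product, we can choose $F_i\in\{\operatorname{Re}h_{z_i},\operatorname{Im}h_{z_i}\}$ with

$$
\det\big(\langle F_i,F_j\rangle\big)\ge8^{-m}\Delta(Z)\prod_i(1-|z_i|).\tag{4}
$$

Generate $y$ as in Lemma 3, with $u=qy$. We claim that, with probability at least $1-C/L^2$,

$$
\|Fu\|^2\ge\frac T{160}\|F\|_2^2\quad\text{for all }F\in\operatorname{span}\{h_z:z\in Z\cup\bar Z\}.\tag{5}
$$

By Lemma 2, this span has an orthonormal basis $\psi_1,\dots,\psi_n$, with $n\le2k$, whose elements have the form $\tilde B\sqrt{1-|z|^2}/(1-zq)$. Here $\tilde B$ is formed from the preceding poles. On the circle,

$$
|\psi_i|^2\le2/\delta,\qquad |\psi_i'/\psi_i|\le2n/\delta.
$$

Consequently $\sum_jj|\psi_i[j]|^2=\langle q\psi_i',\psi_i\rangle\le2n/\delta$. The vectors $v_j=(\psi_i[j])_{i\le n}$ thus satisfy

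$$
\sum_jv_jv_j^*=I,\qquad \sum_{j>T/3}\|v_j\|^2\le\frac{6n^2}{\delta T}\le\frac12.
$$

Let $w_t=\sum_{s\le t}v_{t-s}\xi_s$. Write $\sum_{t<T}w_tw_t^*=G_0+G_1$, where $G_0$ collects the terms containing $\xi_s^2$. Since $|\xi_s|\ge1/2$, the indices $s\le T/2$ alone give $G_0\succeq(T/20)I$.

Each entry of $G_1$ has the form $\sum_{s\ne s'}P_{ss'}\xi_s\xi_{s'}$. Here $P=\Psi_i^\top\bar\Psi_j$, where $\Psi_i$ is the truncated convolution matrix of $\psi_i$. Hence

$$
\|P\|_{\rm F}^2\le\|\Psi_i\|_{\rm op}^2\|\Psi_j\|_{\rm F}^2\le2T/\delta.
$$

Given $\theta$, the $\xi_s$ are martingale differences with conditional variances at most one. Applying their orthogonality twice bounds the second moment of the entry by $2\|P\|_{\rm F}^2$. Therefore

$$
\mathbb E\|G_1\|_{\rm F}^2\le4n^2T/\delta\le16T^2/L^2.
$$

With probability at least $1-C/L^2$, we thus have $G_0+G_1\succeq(T/40)I$. Equivalently, $\|Fq\xi\|^2\ge(T/40)\|F\|_2^2$ on the span. Since $\xi=(1-qF_\theta)y$,

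$$
\|Fq\xi\|=\|(1-qF_\theta)Fu\|\le2\|Fu\|,
$$

and (5) follows.

On the event (5), inequality (4) gives $\ln\det M\ge W(Z,Q_T)-Ck$. Always $\ln\det M\ge0$, and $W(Z,Q_T)\le kL$. Hence $\mathbb E\ln\det M\ge W(Z,Q_T)-Ck$. Lemma 3 completes the proof. ∎

## III. Algorithms Attaining the Lower Bounds

For regressors $x_t$, put $M_t=I+\sum_{s\le t}x_sx_s^\top$. The VAW forecaster predicts $\hat y_t=x_t^\top M_t^{-1}\sum_{s<t}y_sx_s$. By [4], [5], for every $\theta$,

$$
\sum_t(y_t-\hat y_t)^2-\sum_t(y_t-\theta^\top x_t)^2\le\|\theta\|^2+\sum_ty_t^2x_t^\top M_t^{-1}x_t\le\|\theta\|^2+\ln\det M_T.\tag{6}
$$

Let $S_0$ attain $\mathcal E(K[T^{-2}],2L)$, and let $S=S_0\cup\bar S_0$, so that $|S|\le2k$. We use three forecasters.

1. $\mathsf A$ is VAW on the real and imaginary parts of $h_zu$, for $z\in S_0$.
2. $\mathsf B$ is VAW on the real and imaginary parts of $h_zu$ and $qh_zh_wu$, for $z,w\in S$.
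3. $\mathsf C$ clips these two forecasts to $[-1,1]$ and combines them by the aggregating algorithm. Its loss exceeds the smaller of their losses by at most $2\ln2$ [4].

The set $S_0$ depends only on $K$ and $T$, and the regressors obey first-order recursions. Once $S_0$ is fixed, $\mathsf A$ takes $O(k^2)$ arithmetic operations per round and $\mathsf C$ takes $O(k^4)$.

**Theorem 2.** *Let $r=1-1/T$. For every $K$ and $R>0$, forecaster $\mathsf A$ guarantees*

$$
V_T\le\min\{\mathcal E(K,L),\mathcal E(rK,L)\}+Ck.
$$

*If $R<1$, forecaster $\mathsf C$ guarantees*

$$
V_T^{\rm ar}\le\mathcal E(K,Q_T)+Ck\ln(kL).
$$

The second bound rests on a dichotomy. If some pole collects much more energy than it would from white noise, then $\mathsf B$ beats the comparator outright. Otherwise, the determinant in (6) is small for $\mathsf A$.

*Proof of Theorem 2.* We first reduce the class to the poles in $S$. Apply Lemma 2 to $S_0$, and let $z\in K[T^{-2}]$. Adding $z$ to $S_0$ cannot increase $W(\cdot,2L)$, so $|B(z)|\le1/T$. Replacing $z_i$ by $z$ cannot increase it either, so $|B_i(z)|\le|B_i(z_i)|$.

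Thus the coefficients in (3) have modulus at most $2$, and the remainder applied to $u$ has norm at most $T^{-1/2}$. If instead $1-|z|<T^{-2}$, then $\|h_zu\|\le T^{-1/2}$ directly. Every $F\in\mathcal F(K,R)$ therefore has an approximation

$$
F'=\operatorname{Re}\sum_{z\in S_0}a_zh_z,\qquad |a_z|\le2R,\qquad \|Fu-F'u\|\le R/\sqrt T.\tag{7}
$$

The losses of $F$ and $F'$ differ by at most $C$.

Let $\Gamma(Z)$ be the Gram matrix of the sequences $h_zu$, $z\in Z$. The design matrix $X$ of $\mathsf A$ satisfies $XX^\top\preceq\sum_{z\in S}(h_zu)(h_zu)^*$. Hence

$$
\det M_T\le\det(I+\Gamma(S))=\sum_{Z\subseteq S}\det\Gamma(Z).
$$

By (6) and (7), the regret of $\mathsf A$ is at most

$$
\max_{Z\subseteq S}\ln\det\Gamma(Z)+Ck.\tag{8}
$$

A Gram determinant is the product of the successive squared distances to the preceding spans. Bounding each distance by the remainder in (3) gives

$$
\det\Gamma(Z)\le\Delta(Z)\prod_{z\in Z}\|h_zu\|^2.\tag{9}
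$$

### A. Driven Prediction

Since $\|h_zu\|^2\le T$, (8) and (9) give the bound $\mathcal E(K,L)+Ck$.

For the other term in the minimum, put $(\Omega v)_t=r^tv_t$. Then $\|v\|/4\le\|\Omega v\|\le\|v\|$, and

$$
\Omega h_zu=\frac{1-|z|}{1-r|z|}\,h_{rz}\Omega u.
$$

The scalar factor is at most one. Applying (9) to the poles $rZ$ and the input $\Omega u$ gives $\det\Gamma(Z)\le(16T)^{|Z|}\Delta(rZ)$. Substitution in (8) proves the first assertion.

### B. Autoregressive Prediction

Fix $F\in\mathcal F(K,R)$. Its residual $e=y-Fu=(1-qF)y$ satisfies $\|e\|^2\le4T$. For $z\in S$, set

$$
v=(1+|z|)\,qh_ze=(1+|z|)(1-qF)h_zu.
$$

Since $\|F\|_\infty\le R<1$, we have $\|v\|\ge(1-R)\|h_zu\|$.

The sequence $v-\bar ze$ is the output of the all-pass filter $(q-\bar z)/(1-zq)$ on $e$. Thus $\|v-\bar ze\|\le\|e\|$, which expands to

$$
2\langle e,\operatorname{Re}(zv)\rangle\ge\|v\|^2-(1-|z|^2)\|e\|^2.
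$$

It follows that

$$
\big\|e-\tfrac12\operatorname{Re}(zv)\big\|^2\le\|e\|^2-\tfrac14\|v\|^2+4(1-|z|)T.
$$

The left side is the loss of the forecast $Fu+\frac12\operatorname{Re}(zv)$. Replacing $F$ by $F'$ in both of its terms changes this forecast by at most $2R/\sqrt T$ in norm, and its loss by at most $C$. The result is a combination of the regressors of $\mathsf B$ with bounded coefficients.

Forecaster $\mathsf B$ has $O(k^2)$ regressors, all bounded by one. By (6), for every $z\in S$,

$$
\operatorname{Loss}(\mathsf B)\le\|e\|^2-\tfrac14(1-R)^2\|h_zu\|^2+4(1-|z|)T+Ck^2L.
$$

If $\operatorname{Loss}(\mathsf B)\le\|e\|^2$, the regret of $\mathsf C$ against $F$ is at most $2\ln2$. Otherwise,

$$
\|h_zu\|^2\le Ck^2L\max\{1,T(1-|z|)\}\qquad\text{for all }z\in S.
$$

Insert this in (9). Deleting the points with $Q_T(z)<0$ can only increase $\Delta(Z)$, so

$$
\ln\det\Gamma(Z)\le\mathcal E(K,Q_T)+Ck\ln(kL).
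$$

Now (8) bounds the regret of $\mathsf A$, and hence that of $\mathsf C$. ∎

## IV. Regret of Specific Classes

For a measure $\nu$, write $J(\nu)=\iint g\,d\nu\,d\nu$. The Green capacity of a compact set $K\subset\mathbb D$ is defined by $1/\operatorname{cap}K=\inf J(\nu)$, over probability measures on $K$. We use two standard facts [18], [19].

- For measures of finite energy, $J(\nu-\nu')\ge0$.
- If $\operatorname{cap}K>0$, the minimum of $-\ln\Delta(Z)/(m(m-1))$ over $m$-point subsets of $K$ tends to $1/\operatorname{cap}K$ as $m\to\infty$.

### A. Strictly Stable Systems

**Corollary 1.** *For every fixed compact $K\subset\mathbb D$ and every $R>0$, both $V_T$ and $V_T^{\rm ar}$ equal $(1+o(1))\mathcal E(K,L)$. If $\operatorname{cap}K>0$, both equal $(\frac14\operatorname{cap}K+o(1))L^2$.*

*Proof.* Since $g$ has a positive lower bound on $K\times K$, we have $k=O(L)$. Hence $K[\delta]=K$ for large $T$. Also $Q_T=L+O(1)$ on $K$.

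Retaining each point of a configuration independently with probability $1/2$ shows that $\mathcal E(K,2L)\le4\mathcal E(K,L)$. As $\mathcal E(K,L)\ge L$, we get $k\le5\mathcal E(K,L)/L$. All error terms in Theorems 1 and 2 are therefore $o(\mathcal E(K,L))$.

The last assertion follows by maximizing $mL-(1+o(1))m^2/\operatorname{cap}K$ over $m$. ∎

For $m$ fixed poles we recover $m\ln T$. For the disc $|z|\le\rho<1$ we obtain $\ln^2T/(4\ln(1/\rho))$.

### B. Symmetric and Sectorial Systems

Fix $0\le\varphi<\pi/2$. Constants may now depend on $\varphi$. For $0\le\ell\le\infty$, define

$$
\Lambda(\ell)=\Big\{\tanh\frac{\alpha+i\beta}2:\ \alpha\in\mathbb R,\ 0\le\alpha\le\ell,\ |\beta|\le\varphi\Big\}.
$$

The set $\Lambda(\infty)$ is a convex half-lens containing $0$, with opening angle $2\varphi$ at $1$. For $\varphi=0$ it is $[0,1)$. From $1-|z|^2=2\cos\beta/(\cosh\alpha+\cos\beta)$ we obtain

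$$
\ln(1-|z|)=-\alpha+O(1).\tag{10}
$$

Thus the longest memory in the class is of order $e^\ell$.

**Theorem 3.** *Let $K=\Lambda(\ell)$, where $\ell$ may depend on $T$, and put $\ell'=\min(\ell,L)$. For every $R>0$,*

$$
V_T=\frac{\ell'L^2}{2\pi(\pi-2\varphi)}+O(L^2\ln L).
$$

*For $0<R<1$,*

$$
V_T^{\rm ar}=\frac{L^3-(L-\ell')^3}{6\pi(\pi-2\varphi)}+O(L^2\ln L).
$$

Taking $\ell=\infty$ gives the last two rows of the table.

*Proof of Theorem 3.* Put $\sigma=\pi(\pi/2-\varphi)$. We first show that, for $0\le a\le3L$ and any 1-Lipschitz function $p:\mathbb R\to[0,2L]$,

$$
\mathcal E\big(\Lambda(a),p(\alpha)\big)=\frac1{4\sigma}\int_0^ap^2+O(L^2\ln L).\tag{11}
$$

In the coordinate $\zeta=\alpha+i\beta$, the Green function is

$$
g(\zeta,\zeta')=\ln\left|\frac{\cosh((\zeta-\bar\zeta')/2)}{\sinh((\zeta-\zeta')/2)}\right|
=2\sum_{j\ge1}\frac{e^{-j|\alpha-\alpha'|}}j\sin\big(j(\beta+\tfrac\pi2)\big)\sin\big(j(\beta'+\tfrac\pi2)\big).
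$$

Let $\gamma(v,\beta)$ be the average of $g(v+i\beta,\pm i\varphi)$ over the two signs. We integrate the series, using $\sum_jj^{-2}\sin(js)\sin(jt)=s(\pi-t)/2$ for $0\le s\le t\le\pi$. This gives the identity below, and the series itself gives the inequality:

$$
\int_{\mathbb R}\gamma(v,\beta)\,dv=\pi\Big(\frac\pi2-\max(|\beta|,\varphi)\Big),\qquad \gamma(v,\beta)\le4e^{-|v|}\quad(|v|\ge1).\tag{12}
$$

For an interval $H$, let $\nu_H$ have density $p(\alpha)/(4\sigma)$ on each of the segments $H\pm i\varphi$. The two densities are added if $\varphi=0$. By (12) and $2p(\alpha)p(\alpha')\le p(\alpha)^2+p(\alpha')^2$,

$$
\int p\,d\nu_H=\frac1{2\sigma}\int_Hp^2,\qquad J(\nu_H)\le\frac1{4\sigma}\int_Hp^2.\tag{13}
$$

A Poisson configuration with intensity $\nu=\nu_{[0,a]}$ has $\mathbb EW=\int p\,d\nu-J(\nu)$. This proves the lower bound in (11).

For the upper bound, let $Z$ be a maximizer. On pairs whose coordinates $\alpha$ differ by at most one, $g$ has a positive lower bound. By (2), each unit interval in $\alpha$ contains $O(L)$ points of $Z$. Hence $|Z|=O(L^2)$.

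Replace each point by the uniform probability measure on the circle of radius $1/L$ around it in the $\zeta$-plane. Call the sum of these measures $\tau$. Since $g$ is superharmonic in each variable, this does not increase the interaction of distinct points. Near the diagonal, $g\le C-\ln|\zeta-\zeta'|$, so each circle has energy at most $\ln L+C$. Thus

$$
J(\tau)\le-\ln\Delta(Z)+O(L^2\ln L).
$$

Take $H=[-1-\ln L,\ a+1+\ln L]$. If $\zeta'$ lies on the circle around $\alpha+i\beta\in Z$, then (12) gives

$$
2\int g(\zeta',\cdot)\,d\nu_H\ge\frac1\sigma\int_{|v|\le\ln L}\gamma(v,\operatorname{Im}\zeta')\big(p(\alpha)-1-|v|\big)\,dv\ge p(\alpha)-C.
$$

Using $J(\tau-\nu_H)\ge0$, we conclude that

$$
W(Z,p)\le2\iint g\,d\tau\,d\nu_H-J(\tau)+O(L^2\ln L)\le J(\nu_H)+O(L^2\ln L).
$$

Together with (13), this proves (11).

By (10), $K[T^{-2}]\subseteq\Lambda(3L)$, so (11) gives $k=O(L^2)$. The error terms in Theorems 1 and 2 are therefore $O(L^2\ln L)$. By (10) and convexity of $\Lambda(\infty)$,

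$$
K[\delta]\supseteq\Lambda\big(\min(\ell,L-C\ln L)\big),\qquad rK\subseteq\Lambda(\ell'+C).
$$

Applying (11) with $p=L$ gives the formula for $V_T$.

Finally, $Q_T$ lies between $L-C-\alpha$ and $L+C-\alpha$, and points with nonpositive weight can be deleted. Apply (11) to these two functions, clipped to $[0,2L]$. We obtain

$$
\mathcal E(K,Q_T)=\frac1{4\sigma}\int_0^{\ell'}(L-\alpha)^2\,d\alpha+O(L^2\ln L),
$$

which gives the formula for $V_T^{\rm ar}$. ∎

### C. Variants of the Model

*Randomized predictions.* Replacing a randomized forecast by its mean cannot increase its expected squared loss [11]. All lower bounds therefore hold for the expected regret of randomized algorithms.

*Feed-through and initial state.* Suppose the symmetric class is enlarged by finitely many bounded regressors with bounded coefficients, and by a term $c^\top(I-A)A^ts$ with $\|c\|\|s\|\le R$. Each added regressor increases (6) by $O(L)$. The initial-state term has modulus at most $R/t$, so ignoring it also costs $O(L)$. The formula for $V_T$ is unchanged.

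*Several channels.* Suppose there are $d$ inputs and $d'$ outputs, with $d,d'$ fixed and $\|u_t\|,\|y_t\|\le1$. Let each entry of the transfer matrix range over $\mathcal F(K,R)$. Then the formula for $V_T$ in Theorem 3 is multiplied by $d$.

For the upper bound, run VAW for each output on the regressors of all inputs. Summing the middle expression of (6) over the outputs leaves a single log-determinant. Fischer's inequality bounds it by the sum of the $d$ single-input log-determinants. For the lower bound, use one output and excite the inputs one at a time as in Section II-A. The steady-state Gram matrix is then block diagonal with $d$ blocks.

*Unnormalized systems.* Consider the impulse responses $c^\top A^jb$, with $0\preceq A\preceq I$ and $\|b\|\|c\|\le R$. Both minimax regrets for this class are $\Theta(L^3)$. The lower bounds follow because it contains $\mathcal F([0,1),R)$.

For the upper bound, move every eigenvalue above $1-T^{-3}$ down to that value. Each output changes by at most $R/T$, and the new filter lies in $\mathcal F([0,1-T^{-3}],RT^3)$. Choose $S_0$ to attain $\mathcal E([0,1-T^{-3}],8L)$. By (2) it has $O(L^2)$ points, and (7) holds with coefficients bounded by $2RT^3$. After multiplying the regressors by $T^3$, (6) gives regret $O(L^3)$.

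## V. Concluding Remarks

We have related the minimax regret against linear dynamical systems of unbounded order to an energy maximization over their poles. For symmetric systems, the regret is asymptotic to $\ln^3T/(2\pi^2)$. The three logarithms count the time scales, the distinguishable poles at each scale, and the cost of learning each coefficient.

Two questions remain. For autoregressive prediction with $K=[0,1)$ and $R\ge1$, we obtain the order $\ln^3T$, but our bounds on the constant are $1/(6\pi^2)$ and $1/(2\pi^2)$. When the effective order $k$ grows polynomially in $T$, our error terms are no longer negligible, and we do not determine the leading term.
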